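# The price of limited memory in a primal-dual interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the iterations of a line search primal-dual interior point method in which the Hessian is replaced by a limited memory BFGS matrix with $r$ stored pairs. The primal and dual variables share one step length, and the first trial step is capped at a fixed fraction $\theta\in[0.99,1)$ of the distance to the boundary. The model problem is a quadratic with Hessian $\mathrm{diag}(1,\dots,1,3)$ and $n$ nonnegativity constraints, one of them degenerate. The barrier parameter is 1. The starting points form a segment at a distance of order $T$ from the solution, with $T^2/n$ above a constant.

We prove that the worst-case number of iterations needed to halve the error has exact order $T^2/r+T$. With the exact Hessian, this number is bounded by a constant. The approximation alone can therefore make the count exponential in the input length with two variables, or of order $n/r+\sqrt n$ with $n$ variables and an initial merit gap of order $n$. For fixed $r$, the example attains an upper bound, linear in the initial gap, that holds for all smooth strongly convex problems with affine constraints.

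**Key words:** bound constraints, interior point method, iteration complexity, limited memory method, lower bound

## 1 Introduction

We study the limited memory algorithm of Armand and Ségalat [1] on problems of the form

$$\min f(x),\qquad c(x)\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is strongly convex and $c:\mathbb R^n\to\mathbb R^m$ is affine. This algorithm combines the BFGS interior point method of [2] with the compact matrices of [3]. With bound constraints and $r$ stored pairs, an iteration costs $O(nr^2+r^3)$ operations. The iterates converge r-linearly for a fixed barrier parameter [1], at a rate that is not quantified.

Cheap iterations are useful only if there are not too many of them. We ask how many extra iterations the approximation costs, and how much an increase of memory saves. We answer both questions, up to constant factors, for the problem

$$\min\ \tfrac12\sum_{i<n}(x_i-2a)^2+\tfrac32x_n^2,\qquad x\ge0. \tag{1.2}$$

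Here $n\ge2$ and $a$ exceeds a constant. The solution is $x^*=(2a,\dots,2a,0)$. Put $T=a\sqrt{n-1}$. As in [1], the barrier parameter is 1 and the initial multipliers are the reciprocals of the initial slacks. We start from

$$x_0=(3a,\dots,3a,K),\qquad 1\le K\le T/3. \tag{1.3}$$

Let $k_{1/2}$ be the first index with $\|x_k-x^*\|\le\frac12\|x_0-x^*\|$. For the line search of Section 2, Theorems 4.2 and 5.6 give

$$\max_K k_{1/2}=\Theta\!\left(\frac{T^2}{r}+T\right)\ \text{ with $r$ pairs},\qquad \max_K k_{1/2}=O(1)\ \text{ with the exact Hessian}. \tag{1.4}$$

The constants do not depend on $n$, $a$ or $r$. The case $r=\infty$ includes ordinary BFGS. These theorems have three consequences.

- For $n=2$, the count can be exponential in the bit length of the data, whatever the memory, although the Hessian is diagonal with condition number 3.
- For fixed $a$, the initial merit gap is proportional to the number of constraints, which is the usual situation in a long-step method. The worst-case count is $\Theta(n/r+\sqrt n)$. With fixed memory, the total work is then quadratic in $n$.
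- For fixed $r$, the count is proportional to the initial merit gap. By Theorem 3.3, no smooth strongly convex problem (1.1) has a worse dependence on that gap.

The cause is a feedback between the update and the boundary. After a very short step the gradient is almost unchanged, and the update reverses the last component of the direction. That component then blocks the step in the primal and in the dual variable alternately, so the steps remain short. We show that this oscillation sets in by itself and is stable.

The lower bounds for interior methods in [4, 5, 6] concern exact derivatives on specially built linear programs. The jamming in [7, 8] involves infeasible iterates for a nonconvex problem. Step truncation at degenerate bounds was studied for affine scaling methods in [9]. Complexity upper bounds are known for methods that alternate Newton and Broyden steps [10], use specially designed rank-one updates [11], or use regularized exact Hessians [12]. Without constraints, limited memory BFGS converges linearly [13], and Powell [14] already used two-dimensional quadratics to compare updates. We know of no earlier lower bound for an interior method that is caused by the Hessian approximation.

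Section 2 describes the algorithm and Section 3 gives the general upper bound. Sections 4 and 5 prove the two halves of (1.4). Section 6 discusses the scope of the result. Two elementary computations are deferred to Appendix A.

## 2 Outline of the algorithm

Fix $\mu>0$ and define

$$\varphi(x)=f(x)-\mu\sum_i\log c_i(x),\qquad \psi(x,\lambda)=\varphi(x)+\sum_i\big(\lambda_ic_i(x)-\mu\log(\lambda_ic_i(x))\big).$$

At $z_k=(x,\lambda)$ with $(c(x),\lambda)>0$, the direction $d=(d^x,d^\lambda)$ solves

$$M_kd^x-\nabla c\,d^\lambda=\nabla c\,\lambda-\nabla f,\qquad \lambda_i\nabla c_i^\top d^x+c_id^\lambda_i=\mu-\lambda_ic_i\quad(1\le i\le m). \tag{2.1}$$

Thus $(M_k+N_k)d^x=-\nabla\varphi$, where $N_k=\sum_i(\lambda_i/c_i)\nabla c_i\nabla c_i^\top$.

Let $\alpha_{\max}$ be the largest step that keeps $(c,\lambda)\ge0$. The first trial step is $\min(1,\theta\alpha_{\max})$. It is multiplied by factors in $[\xi,\xi']\subset(0,1)$ until

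$$\psi(z_k+\alpha d)\le\psi(z_k)+\omega\alpha\nabla\psi(z_k)^\top d. \tag{2.2}$$

The accepted step is $\alpha_k$, and $z_{k+1}=z_k+\alpha_kd$. We assume $0<\omega\le\frac12$ and $0.99\le\theta<1$, and write $\delta=1-\theta$.

In [1] the search starts at 1, with factors chosen freely in $[0.01,0.95]$. If $\theta\alpha_{\max}\le0.95$, such factors can reach $\theta\alpha_{\max}$ through trial points outside the domain of $\psi$. Every step in our lower bound is of this kind, so that run is an admissible execution of the algorithm in [1].

Put $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. We take $M_0=I$. Later matrices are obtained from $\sigma_kI$ by applying

$$M\ \leftarrow\ M-\frac{Mss^\top M}{s^\top Ms}+\frac{yy^\top}{y^\top s} \tag{2.3}$$

with the last $r$ nonzero pairs, oldest first, or with all pairs if there are fewer. Here $\sigma_k=y^\top y/y^\top s$ for the newest pair. The proofs also allow $\sigma_k\equiv1$, which for $r=\infty$ gives the ordinary BFGS matrices.

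The letter $C$ denotes large constants that may change from line to line. They depend only on the line search parameters and, in Section 3, on $\kappa_2/\kappa_1$. The same applies to $O(\cdot)$.

## 3 A general upper bound

**Assumption 3.1** *The function $f$ is $\kappa_1$-strongly convex with a $\kappa_2$-Lipschitz gradient, and $\kappa_1I\preceq M_k\preceq\kappa_2I$ for all $k$.*

For fixed finite $r$, the condition on $M_k$ follows from that on $f$, after a change of constants independent of $n$. Indeed, an update increases $\|M\|$ by at most $\kappa_2$, and the new inverse has norm at most $(\kappa_2\|M^{-1}\|+1)/\kappa_1$.

The argument below adapts the classical long-step analysis, see [15]. Put

$$h(t)=t-\log(1+t),\quad v_i=\frac{\lambda_ic_i}{\mu},\quad \underline v=\min(1,\min_iv_i),\quad b_i=\frac{\nabla c_i^\top d^x}{c_i},\quad b_i'=\frac{d_i^\lambda}{\lambda_i}.$$

Then $b_i+b_i'=1/v_i-1$. The merit gap and the predicted decrease are

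$$\Psi=\frac{\psi-\min\psi}{\mu}=\frac{\varphi-\min\varphi}{\mu}+\sum_ih(v_i-1),$$

$$\Delta=-\frac{\nabla\psi^\top d}{\mu}=\frac{(d^x)^\top M_kd^x}{\mu}+\sum_iv_ib_i^2+\sum_i\frac{(1-v_i)^2}{v_i}.$$

In particular,

$$\sum_iv_i(b_i')^2\le2\Delta,\qquad \sum_ih(v_i-1)\le\Delta,\qquad 1/\underline v\le\Delta+2. \tag{3.1}$$

**Lemma 3.2** *Under Assumption 3.1, $\alpha_k\ge C^{-1}\min\big(\underline v,\ 1/\max_i\max(|b_i|,|b_i'|)\big)$.*

**Proof.** The remainder $(\psi(z+\alpha d)-\psi(z))/\mu+\alpha\Delta$ equals

$$\frac{f(x+\alpha d^x)-f(x)-\alpha\nabla f^\top d^x}{\mu}+\sum_i\big(\alpha^2v_ib_ib_i'+2h(\alpha b_i)+h(\alpha b_i')\big). \tag{3.2}$$

Suppose that all $|\alpha b_i|$ and $|\alpha b_i'|$ are at most $\frac12$. Then $\alpha\le\theta\alpha_{\max}$. Since $h(t)\le t^2$ for $|t|\le\frac12$, (3.1) bounds (3.2) by $C\alpha^2\Delta/\underline v$. Hence (2.2) holds if also $\alpha\le\underline v/C$. Backtracking loses at most a factor $\xi$. □

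**Theorem 3.3** *Under Assumption 3.1, $\Psi_{k+1}\le\Psi_k-C^{-1}\min(1,\Psi_k)$. In particular, $\Psi_k\le1$ for $k\ge C\Psi_0$.*

**Proof.** By (3.1), $b_i^2$ and $(b_i')^2$ are at most $2(1+\Delta)^2$. Lemma 3.2 and (2.2) show that $\Psi$ decreases by at least $\Delta/(C(1+\Delta))$. It remains to prove $\Psi\le C\Delta$ when $\Delta\le\frac18$.

In that case $v_i\le2$ and $|v_ib_i|\le\frac12$. For a strictly feasible point $x+s$, put $t_i=\nabla c_i^\top s/c_i$. Strong convexity and (2.1) give

$$\varphi(x+s)-\varphi(x)\ge-s^\top M_kd^x+\tfrac{\kappa_1}2\|s\|^2+\mu\sum_i\big(h(t_i)-v_ib_it_i\big).$$

The $i$-th summand is at least $-h(-v_ib_i)\ge-v_i^2b_i^2$. The right side is therefore at least $-C\mu\Delta$, and (3.1) completes the proof. □

## 4 Upper bound for the model problem

From now on the problem is (1.2), the start is (1.3), $\mu=1$ and $(\lambda_0)_i=1/(x_0)_i$. We write

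$$H=\mathrm{diag}(1,\dots,1,3),\qquad R=\min(r,T),\qquad \tau=T^2/R .$$

Thus $\tau$ has the order of $T^2/r+T$, and $\tau\ge T\ge R$. By symmetry, the iterates have the form

$$x_k=(X_k,\dots,X_k,u_k),\qquad\lambda_k=(\Lambda_k,\dots,\Lambda_k,w_k).$$

The vectors of this form make up a plane $V$, which is invariant under $H$ and $M_k$. The minimizer $\hat x$ of $\varphi$ has $2a\le\hat X\le2a+1/(2a)$ and $\hat u^2=\frac13$. For $a\ge1$, strong convexity gives $T^2/8\le\Psi_0\le T^2$.

The next lemma applies a classical telescoping argument [16] to a moving window of pairs.

**Lemma 4.1** *We have $\frac13I\preceq M_k\preceq9I$. Put $e_k=(M_k-H)d_k^x$. The sum of $\|e_k\|^2/\|d_k^x\|^2$ over at most $r$ consecutive iterations is at most $C$, zero directions being omitted.*

**Proof.** Let $\hat s_j$ be the unit vector along $H^{1/2}s_j$ and $Q_j=I-\hat s_j\hat s_j^\top$, with $Q_j=I$ if $s_j=0$. The inverse form of (2.3) gives

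$$H^{1/2}M_k^{-1}H^{1/2}-I=\Pi_k^\top(H/\sigma_k-I)\Pi_k,$$

where $\Pi_k$ is the product of the stored $Q_j$, oldest on the left. Since $1\le\sigma_k\le3$, we obtain $H/3\preceq M_k\preceq3H$ and $\|e_k\|\le C\|\Pi_k\hat s_k\|\,\|d_k^x\|$.

For $j\le k<j+r$, let $P_k$ be the restriction of $Q_j\cdots Q_{k-1}$ to $V$. Then

$$\|\Pi_k\hat s_k\|^2\le\|P_k\hat s_k\|^2=\|P_k\|_F^2-\|P_{k+1}\|_F^2 .$$

These terms sum to at most 2. □

**Theorem 4.2** *There is a constant $a_0$ such that, for $a\ge a_0$, $n\ge2$, $1\le r\le\infty$ and $1\le K\le T/3$,*

$$\Psi_k\le C\max\big(\log T,\ T^2e^{-k/(C\tau)}\big). \tag{4.1}$$

*Hence $k_{1/2}\le C\tau$, and $\Psi_k\le1$ for $k\ge C\tau\log T$. If $M_k=H$ is used instead, the same statements hold with $\tau=1$.*

**Proof.** By Theorem 3.3 it suffices to prove (4.1) for $k\le CT^2$. We may also assume that $R$ exceeds any prescribed constant, since otherwise Theorem 3.3 already implies (4.1). From $\Psi_k\le T^2$ we get

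$$a/2\le X_k\le4a,\qquad\Lambda_k\le CX_k,\qquad u_k+\|s_k\|\le CT.$$

*The gap.* We first show that

$$\Psi\le C(\Delta+\log T). \tag{4.2}$$

The function $\varphi$ is separable. By weak duality, the contribution of coordinate $i$ to $\varphi-\min\varphi$ is at most $h(v_i-1)+\frac12(\partial_if-\lambda_i)^2$. Moreover,

$$\nabla f-\lambda=d^\lambda-M_kd^x,\qquad(d_i^\lambda)^2=(\lambda_i/x_i)v_i(b_i')^2 .$$

By (3.1), the coordinates with $\lambda_i\le Cx_i$ contribute at most $C\Delta$ in total.

Only the last coordinate with $w>u$ remains. Its contribution is at most $\frac32v_n-\log v_n+\log w+C$. By (2.1),

$$w_{k+1}=(1-\alpha_k)w_k+3\alpha_ku_k+(M_ks_k)_n\le w_k+CT .$$

Thus $w\le CT^3$, and (4.2) follows.

*The step length.* From $(M_k+N_k)d^x=-\nabla\varphi$,

$$\|d^x\|^2\le C\sum_i\frac{(\partial_i\varphi)^2}{1+\lambda_i/x_i}\le C(T^2+1/\underline v).$$

Put $S_i=H_{ii}x_i+\lambda_i\ge\sqrt{v_i}$ and $G_i=\lambda_i-\partial_if-(e_k)_i$. Solving (2.1) componentwise gives

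$$b_i=\frac{1-v_i}{x_iS_i}+\frac{G_i}{S_i},\qquad b_i'=\frac{H_{ii}(1-v_i)}{\lambda_iS_i}-\frac{G_i}{S_i}.$$

Since $|\partial_if|\le3x_i$, both are at least $-C-\|e_k\|/\sqrt{\underline v}$.

Fix a small constant $\epsilon$ and a large constant $J$, to be chosen in that order, and assume $R\ge J/\epsilon$. Call iteration $k$ *good* if $\|e_k\|^2\le(J/R)\|d_k^x\|^2$. Put $v_*=\epsilon/(J\tau)$ and $\hat v=\min(\underline v,v_*)$. At a good iteration, $\|e_k\|^2\le C\epsilon/\hat v$. Using $b_i+b_i'=1/v_i-1$ and Lemma 3.2, we obtain

$$-C\sqrt\epsilon/\hat v\le b_i,\,b_i'\le C/\hat v,\qquad\alpha_k\ge\hat v/C, \tag{4.3}$$

with $C$ independent of $\epsilon$ and $J$.

*Recovery of centrality.* Every iteration multiplies each $v_i$ by at least $\delta^2$. We claim that a good iteration with $\underline v\le v_*$ multiplies $\underline v$ by at least $1+1/C$.

Only the indices with $v_i\le2\underline v/\delta^2$ need attention. For these, $\max(b_i,b_i')\ge\delta^2/(8\underline v)$ when $\epsilon$ is small. With $t=\alpha_k/\underline v\ge1/C$, the product $v_i$ is multiplied by at least

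$$\max(\delta,\ 1-C\sqrt\epsilon\,t)\,(1+\delta^2t/8).$$

This is at least 2 if $t\ge16/\delta^3$. Otherwise it is at least $1+\delta^2t/16$, for $\epsilon$ small enough. The claim follows.

*Counting.* Call a good iteration *productive* if $\underline v>v_*$. The quantity $\min(\log\underline v,\,1+\log v_*)$ starts at its largest value. It gains at least $1/C$ at each good unproductive iteration and loses at most $2\log(1/\delta)$ at the others. Hence at least $k/C_1$ of the first $k$ iterations are productive or not good, with $C_1$ independent of $J$.

By Lemma 4.1, at most $C(k+R)/J$ of them are not good. For large $J$, at least $k/(2C_1)-R$ are therefore productive. While $\Psi\ge C\log T$, (4.2) and (4.3) show that each of these multiplies $\Psi$ by at most $1-1/(C\tau)$. Since $R\le\tau$, this proves (4.1).

If $M_k=H$, then $e_k=0$ and all iterations are good, so the argument applies with $J=\tau=1$. The remaining assertions follow from $\|x_k-\hat x\|^2\le2\Psi_k$ and Theorem 3.3. □

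## 5 Lower bound for the model problem

We study the sequence obtained by always taking the first trial step. At the end we check that these steps satisfy (2.2).

We choose a small $\gamma$, then a large $K_0$, then a large $a_0$. The constants in the lemmas do not depend on these choices. We assume

$$a\ge a_0,\qquad K_0\le K\le\bar\varepsilon T/100,\qquad\text{where }\bar\varepsilon=\gamma/\sqrt R .$$

Note that $\bar\varepsilon T=\gamma\sqrt\tau\ge\gamma\sqrt{a_0}$.

On $V$ we use the orthonormal basis $-(1,\dots,1,0)/\sqrt{n-1}$, $(0,\dots,0,1)$. Write $d_k^x=(Tp_k,d_k^u)$ in this basis, and let $d_k^w$ be the last component of $d_k^\lambda$. Put

$$\varepsilon_k=\frac{d_k^u}{Tp_k},\qquad t_k=\frac{X_k-2a}{a},\qquad v_k=u_kw_k,\qquad\nu_k=(M_k)_{nn}.$$

In this section, subscripts are iteration indices. The number $\varepsilon_k$ is the slope of the step. The secant equation $M_ks_{k-1}=Hs_{k-1}$ gives

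$$M_k|_V=\begin{pmatrix}1-(3-\nu_k)\varepsilon_{k-1}^2&(3-\nu_k)\varepsilon_{k-1}\\(3-\nu_k)\varepsilon_{k-1}&\nu_k\end{pmatrix}. \tag{5.1}$$

This also holds for $k=0$, with $\varepsilon_{-1}=0$. System (2.1) becomes

$$\Big(1+\frac{\Lambda_k}{X_k}-(3-\nu_k)\varepsilon_{k-1}^2\Big)p_k+(3-\nu_k)\varepsilon_{k-1}\frac{d_k^u}T=t_k-\frac1{aX_k}, \tag{5.2}$$

$$\nu_kd_k^u-d_k^w=F_k,\qquad w_kd_k^u+u_kd_k^w=1-v_k, \tag{5.3}$$

where

$$F_k=-(3-\nu_k)\varepsilon_{k-1}Tp_k-3u_k+w_k .$$

The left side of (5.2) equals $(1+\Lambda_k/X_k+\zeta_k)p_k$, with $\zeta_k=(3-\nu_k)\varepsilon_{k-1}(\varepsilon_k-\varepsilon_{k-1})$. Also $t_{k+1}=t_k-\alpha_kp_k$.

The first lemma shows that nearly parallel steps leave $\nu_k$ close to 1, far from the true value 3.

**Lemma 5.1** *Let $l\le\tau$. Suppose that $\varepsilon_0,\dots,\varepsilon_l$ alternate in sign and have modulus at most $\bar\varepsilon$. Then $\nu_k=1+O(\gamma^2)$ for $k\le l+1$, and*

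$$\sum_{k\le l}|\nu_{k+1}-\nu_k|\le C\gamma^2\Big(1+\frac1{\bar\varepsilon}\sum_{k<l}\big||\varepsilon_{k+1}|-|\varepsilon_k|\big|\Big).$$

**Proof.** All matrices are restricted to $V$. Let $\phi_j$ be the angle between $s_{j-1}$ and $s_j$ in the inner product defined by $H$, so that

$$\sin^2\phi_j=\frac{3(|\varepsilon_j|+|\varepsilon_{j-1}|)^2}{(1+3\varepsilon_j^2)(1+3\varepsilon_{j-1}^2)}.$$

An update multiplies $\det M$ by $s^\top Hs/s^\top Ms$. If $Ms_{j-1}=Hs_{j-1}$, then

$$s_j^\top Ms_j=s_j^\top Hs_j\big(1+(\tfrac13\det M-1)\sin^2\phi_j\big).$$

The update with $s_j$ therefore multiplies $3/\det M-1$ by $\cos^2\phi_j$. With $o=\max(0,k-r)$, we get for $k\ge1$

$$\frac3{\det M_k}-1=\Big(\frac{3(1+\varepsilon_o^2)}{\sigma_k(1+3\varepsilon_o^2)}-1\Big)e^{-\Sigma_k},\qquad \Sigma_k=\sum_{j=o+1}^{k-1}\beta_j,\qquad\beta_j=-\log\cos^2\phi_j .$$

Here $\sigma_k$ is $(1+9\varepsilon_{k-1}^2)/(1+3\varepsilon_{k-1}^2)$ or 1. By (5.1),

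$$\nu_k=\frac{\det M_k+9\varepsilon_{k-1}^2}{1+3\varepsilon_{k-1}^2}.$$

So $\nu_k$ is a fixed smooth function of $(\varepsilon_{k-1}^2,\varepsilon_o^2,\Sigma_k)$ near the origin, where it equals 1.

At most $2R$ pairs are stored, because either $r=R$ or $l\le\tau=R$. Thus $\Sigma_k=O(R\bar\varepsilon^2)=O(\gamma^2)$. For $k<r$ we have $\Sigma_{k+1}-\Sigma_k=\beta_k$, and these increments sum to $O(\gamma^2)$. For $k\ge r$ the increment is $\beta_k-\beta_{k-r+1}$. The moduli of the latter increments sum to at most $R$ times the total variation of $(\beta_j)$. Finally, $\beta_j$ has gradient $O(\bar\varepsilon)$ as a function of $(|\varepsilon_j|,|\varepsilon_{j-1}|)$, and $R\bar\varepsilon=\gamma^2/\bar\varepsilon$. □

We now introduce the scale-free variables

$$U_k=\frac{u_k|F_k|}{1-v_k},\qquad W_k=\frac{w_k|F_k|}{\nu_k(1-v_k)}.$$

An iteration $k\ge3$ is *regular* if $v_k<1$ and one of the following holds:

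- $k$ is odd, $F_k>0$, $U_k\ge\delta/4$ and $1.9\le W_k\le2.7$;
- $k$ is even, $F_k<0$, $U_k\ge1.15$ and $\delta\le W_k\le0.06$.

At a regular iteration, with the upper signs for odd $k$, (5.3) gives

$$d^u=\frac{|F|(1\pm U)}{\nu(U+W)},\qquad d^w=\frac{|F|(1\mp W)}{U+W},\qquad \rho:=\frac{\nu|d^u|}{|F|}=\frac{U\pm1}{U+W}\in[0.12,1]. \tag{5.4}$$

So $w$ decreases at odd iterations and $u$ decreases at even ones. When the decreasing variable limits the step, it is multiplied by $\delta$, and

$$\begin{aligned}
k\text{ odd:}&\quad \alpha=\frac{\theta\nu(1-v)W(U+W)}{F^2(W-1)},&\frac{u_{k+1}}{u_k}&=1+\frac{\theta W(1+U)}{U(W-1)},\\
k\text{ even:}&\quad \alpha=\frac{\theta\nu(1-v)U(U+W)}{F^2(U-1)},&\frac{w_{k+1}}{w_k}&=1+\frac{\theta U(1+W)}{W(U-1)}.
\end{aligned} \tag{5.5}$$

In all cases these values of $\alpha$ are upper bounds for $\alpha_k$. Define the *gains*

$$q_k=-\frac{1-v_k}{1-v_{k+1}}\,\frac{F_{k+1}}{\nu_kd_k^u},\qquad q_k'=\frac{\nu_k}{\nu_{k+1}}q_k .$$

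If $q_k>0$, then $F$ changes sign, and (5.5) yields the exact recursion

$$\begin{aligned}
k\text{ odd:}&\quad U_{k+1}=q_k\Big((1+\theta)\rho U+\frac{\theta(1+U)}{W-1}\Big),&W_{k+1}&=q_k'\delta\rho W,\\
k\text{ even:}&\quad U_{k+1}=q_k\delta\rho U,&W_{k+1}&=q_k'\big(\theta+(1+\theta)\rho W\big).
\end{aligned} \tag{5.6}$$

**Lemma 5.2** *Apply the odd and then the even map in (5.6), with all four gains in $[1.99,2.01]$. Denote the successive points by $(U,W)$, $(U',W')$ and $(U'',W'')$.*

*(i) If $U\ge0$ and $1.9\le W\le2.7$, then*

$$1.15(1+U)\le U'\le6.3U+2.3,\qquad\delta\le W'\le0.06,$$

$$\delta/4\le U''\le0.13U+0.05,\qquad1.9\le W''\le2.3 .$$

*(ii) If the four gains equal $q$, the composed map is a contraction of $\mathcal B=[0,0.06]\times[1.9,2.3]$, with constant $0.6$ in the maximum norm. Its fixed point is*

$$Z(q)=\Big(\frac{q\delta}{(q-1)\theta},\ \frac q\theta\Big),$$

*and $q\rho=1$ at both points of the corresponding cycle.*

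The identity $q\rho=1$ means that, on the cycle, $d^u$ changes sign without changing size. The next lemma shows that the starting points (1.3) lead into the regular regime.

**Lemma 5.3** *The slopes $\varepsilon_0,\dots,\varepsilon_3$ alternate in sign and satisfy $2K/T\le|\varepsilon_k|\le\bar\varepsilon$. Iteration 3 is regular, with*

$$100<U_3\le CK^2,\qquad K\le F_3\le CK,\qquad U_3/F_3^2\le1.5\cdot10^{-5},$$

$$0.66\le t_3\le0.68,\qquad 0.9\le X_3\Lambda_3\le1.1,\qquad \tfrac12\le p_3\le1 .$$

*For $k\le2$ we have $1/C\le\alpha_k\le0.34$ and $p_k\ge\frac12$. In these three iterations the rates $b_i,b_i'$ with $i<n$ lie in $[-\frac12,2]$, and the relative changes of $u$ and $w$ have opposite signs and modulus at most $C$.*

Both lemmas are proved in Appendix A. For $l\ge3$, consider the condition

$$(\mathrm B_l)\qquad l\le\tau,\qquad\max_{k\le l}|\varepsilon_k|\le\bar\varepsilon,\qquad\max_{3\le k\le l}\alpha_k\le10^{-4},\qquad\sum_{k=3}^l\alpha_k\le\frac1{20}.$$

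By Lemma 5.3 and (5.5), $(\mathrm B_3)$ holds. Put

$$\bar q_k=3/\nu_k-1,\qquad\chi_k=\alpha_k+|\nu_{k+1}-\nu_k|+|\zeta_{k+1}-\zeta_k| .$$

**Lemma 5.4** *Assume $(\mathrm B_l)$. For $3\le k\le l+1$, iteration $k$ is regular, $0.6\le t_k\le0.7$, $\frac12\le p_k\le1$ and $|\varepsilon_k|\le C\bar\varepsilon$. For $3\le k\le l$, relations (5.5) and (5.6) hold. The numbers $q_k,q_k',\bar q_k,\bar q_{k+1}$ lie in $[1.99,2.01]$ and differ by $O(\chi_k)$, and*

$$|v_{k+1}-v_k|\le4\alpha_k,\qquad |p_{k+1}/p_k-1|\le2\alpha_k+2|\zeta_{k+1}-\zeta_k|. \tag{5.7}$$

**Proof.** We use induction on $k$, adding $\frac12\le X_k\Lambda_k\le2$ to the assertions. For $i<n$, the rates $b_i=-p_k/(2+t_k)$ and $b_i'=1/(X_k\Lambda_k)-1-b_i$ lie in $[-\frac12,2]$. These variables do not limit the step, so (5.5) holds. The step decreases $t$ by at most $\alpha_k$ and changes $\log(X\Lambda)$ by at most $3\alpha_k$. The bound on $\sum\alpha_k$ thus keeps both in their ranges.

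From (5.5), $v_k\le\alpha_kW_k/\theta\le3\alpha_k$. Since $d_k^ud_k^w<0$, (5.3) gives $v_{k+1}\le v_k+\alpha_k$. This proves the first part of (5.7).

Both relative changes in (5.5) have modulus at least $\theta$. Hence $u_{k+1}\le2.02\alpha_k|d_k^u|$ and $w_{k+1}\le2.02\alpha_k|d_k^w|$. By (5.4), $|d_k^w|\le7.2|d_k^u|$, so

$$|3u_{k+1}-w_{k+1}|\le15\alpha_k|d_k^u|. \tag{5.8}$$

By (5.5) we also have $u_{k+1}+w_{k+1}\ge0.9/|F_k|$, while $|F_k|\le C\bar\varepsilon T$. Solving (5.3) at index $k+1$ gives

$$|d_{k+1}^u|\le C(|F_k|+|F_{k+1}|)\le C\bar\varepsilon T(1+|p_{k+1}|).$$

Substitution in (5.2) yields $p_{k+1}=t_{k+1}+O(\bar\varepsilon^2+a^{-2})$. Therefore $p_{k+1}\in[\frac12,1]$, $\varepsilon_{k+1}=O(\bar\varepsilon)$ and $\zeta_{k+1}=O(\bar\varepsilon^2)$. Comparing (5.2) at $k$ and $k+1$ gives the second part of (5.7).

Finally,

$$q_k=\frac{1-v_k}{\nu_k(1-v_{k+1})}\Big((3-\nu_{k+1})\frac{p_{k+1}}{p_k}+\frac{3u_{k+1}-w_{k+1}}{d_k^u}\Big).$$

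By (5.7), (5.8) and Lemma 5.1, $|q_k-2|\le30\alpha_k+C\gamma^2$ and $q_k=\bar q_k+O(\chi_k)$. The assertions on the gains follow for small $\gamma$. Lemma 5.2(i) then shows that iteration $k+1$ is regular. □

In particular, $|\varepsilon_k|$ and $|F_k|/T$ agree up to constant factors. We must now show that this amplitude does not drift, although there may be of the order of $T^2$ iterations.

**Lemma 5.5** *Assume $(\mathrm B_l)$. Let $k_1$ be the first odd index in $[3,l+1]$ with $U_k\le100$, or $k_1=\infty$ if there is none. Then $\min(k_1,l+1)\le C\log K$. For the indices $3\le k\le l+1$ we have $|F_k|\le CK^{5/2}$, and the following hold.*

*(i) The sequence $|F_k|$ increases up to index $k_1$. The steps $\alpha_k$ with $k<k_1$ are at most $5\cdot10^{-5}$, and their sum is at most $10^{-3}$.*

*(ii) For $k\ge k_1$, $\ |F_{k_1}|/C\le|F_k|\le C|F_{k_1}|$ and $\alpha_k\le C/F_{k_1}^2$.*

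**Proof.** We have $|F_{k+1}/F_k|=q_k\rho_k(1-v_{k+1})/(1-v_k)$. Before $k_1$ we have $U_k>100$, so this ratio lies in $[1.9,2.012]$. For odd $k<k_1$, Lemma 5.2(i) and (5.5) give

$$U_{k+2}\le U_k/7,\qquad \max(\alpha_k,\alpha_{k+1})\le3U_k/F_k^2 .$$

With Lemma 5.3, this proves (i) and the bound on $k_1$. Since $2.012^2<7^{3/4}$, it also gives $|F_k|\le CK^{5/2}$ up to index $k_1$.

After $k_1$ the variables $U_k$ stay bounded, so $\alpha_k\le C/F_k^2$. By Lemma 5.2(i), $(U_k,W_k)\in\mathcal B$ for odd $k\ge k_2:=k_1+12$. The twelve intermediate iterations change $|F_k|$ by a bounded factor. It remains to bound

$$L=\sum_{k=k_2}^l\Big|\log\frac{|\varepsilon_{k+1}|}{|\varepsilon_k|}\Big|$$

by a constant.

For odd $k\ge k_2$, let $D_k=\|(U_k,W_k)-Z(\bar q_k)\|_\infty$. The maps (5.6) and $Z$ are smooth in the gains. Lemmas 5.2(ii) and 5.4 therefore give

$$D_{k+2}\le0.6D_k+C(\chi_k+\chi_{k+1}).$$

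By the definition of the gains,

$$\frac{|\varepsilon_{j+1}|}{|\varepsilon_j|}=q_j'\rho_{j+1}\,\frac{1-v_{j+1}}{1-v_j}\,\frac{p_j}{p_{j+1}}.$$

Because $q\rho=1$ on the cycle, the logarithm of this ratio is $O(D_k+\chi_k+\chi_j)$ for $j=k,k+1$. Summing, we obtain

$$L\le C\Big(1+\sum_{k=3}^l\chi_k\Big). \tag{5.9}$$

Let $A=\sum_{k\le l}\big||\varepsilon_{k+1}|-|\varepsilon_k|\big|$. The geometric growth before $k_1$ gives $A\le C\bar\varepsilon(1+L)$. Since the slopes alternate,

$$\zeta_k=-(3-\nu_k)|\varepsilon_{k-1}|\big(|\varepsilon_k|+|\varepsilon_{k-1}|\big).$$

Together with Lemma 5.1, this yields

$$\sum_{k=3}^l\chi_k\le\tfrac1{20}+C\gamma^2(1+A/\bar\varepsilon)\le\tfrac1{20}+C\gamma^2(1+L).$$

Inserting this in (5.9) gives $L\le C$ for small $\gamma$. □

**Theorem 5.6** *Consider (1.2)–(1.3) with $\mu=1$, $(\lambda_0)_i=1/(x_0)_i$ and the algorithm of Section 2. There are constants $a_0$ and $C$ such that, for $a\ge a_0$, $n\ge2$ and $1\le r\le\infty$:*

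*(i) some $K\in[1,T/3]$ gives $k_{1/2}\ge\tau/C$;*

*(ii) every $K$ with $C\le K\le\tau^{1/5}/C$ gives $k_{1/2}\ge K^2/C$.*

**Proof.** Let $l$ be the largest index for which $(\mathrm B_l)$ holds.

*The steps are accepted.* Let $k\le l$. By (5.1), $\Delta\ge T^2p_k^2(1-C\bar\varepsilon^2)\ge T^2/5$. In (3.2), the term due to $f$ is $\frac12\alpha_k^2T^2p_k^2(1+3\varepsilon_k^2)$. The first $n-1$ summands total $O(\alpha_k^2T^2/a^2)$. The last summand is at most $C$, since the relative changes of $u$ and $w$ have opposite signs and lie in $[-\theta,C]$. As $\alpha_k\le0.34$, (3.2) is at most $\frac14\alpha_k\Delta+C$.

For $k\le2$ we have $\alpha_k\Delta\ge T^2/C$. For $k\ge3$, (5.5) gives $\alpha_k\ge1/F_k^2$, so $\alpha_k\Delta\ge1/(C\gamma^2)$. For small $\gamma$ and large $a_0$, (3.2) is thus at most $\frac12\alpha_k\Delta$, and (2.2) holds.

Hence $z_0,\dots,z_{l+1}$ are the iterates of the algorithm. They satisfy $\|x_k-x^*\|\ge0.6T$, whereas $\|x_0-x^*\|^2=T^2+K^2\le\frac{10}9T^2$. Therefore $k_{1/2}>l+1$.

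*Length of the run.* Suppose that $|\varepsilon_{l+1}|\le\bar\varepsilon$. By Lemma 5.5, $\alpha_{l+1}\le10^{-4}$ when $K_0$ is large. So $(\mathrm B_{l+1})$ can fail only because $l+1>\tau$, or because the sum of the steps exceeds $\frac1{20}$. By Lemma 5.5 again, $k_1$ is finite and

$$k_{1/2}\ge\min\big(\tau,\ F_{k_1}^2/C\big). \tag{5.10}$$

For all $k\le l+1$ we have $|\varepsilon_k|\le CK^{5/2}/T$. This is at most $\bar\varepsilon=\gamma\sqrt\tau/T$ when $K\le\tau^{1/5}/C'$, for a suitable constant $C'$. Since $|F_{k_1}|\ge K$, (5.10) proves (ii).

*Choice of $K$ in (i).* Let $C_2\ge50$ be a large constant. Choose $K_-$ equal to a constant times $\tau^{1/5}$, so small that the last bound gives $|\varepsilon_k|\le\bar\varepsilon/C_2$. Put $K_+=\bar\varepsilon T/100$. Let $k_3=O(\log T)$ be an integer exceeding the bound on $k_1$ in Lemma 5.5 for all $K\le K_+$.

For large $a_0$ we have $K_0\le K_-\le K_+$ and $k_3\le\tau$, and $k_3/K_-^2$ is as small as we wish. By Lemma 5.5, for $K\in[K_-,K_+]$ and $k\le k_3$, condition $(\mathrm B_k)$ can then first fail only through the bound on the slopes. Define

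$$E(K)=\min\Big(\bar\varepsilon,\ \max_{k\le k_3}|\varepsilon_k|\Big),$$

where the run is stopped as soon as some $|\varepsilon_k|\ge\bar\varepsilon$. Up to and including that index, $p_k>0$ and the slopes depend continuously on $K$. Thus $E$ is continuous. We have $E(K_-)\le\bar\varepsilon/C_2$, and $E(K_+)\ge\bar\varepsilon/50$ by Lemma 5.3. Choose $K$ with $E(K)=\bar\varepsilon/C_2$.

By Lemma 5.5, the three numbers $E(K)$, $|F_{k_1}|/T$ and $\max_{k\le l+1}|\varepsilon_k|$ agree up to factors independent of $C_2$. For large $C_2$ we get $|\varepsilon_{l+1}|\le\bar\varepsilon$ and $F_{k_1}^2\ge\gamma^2\tau/(CC_2^2)$. Now (5.10) proves (i). □

## 6 Concluding remarks

Theorems 4.2 and 5.6(i) prove (1.4). During the slow run, $\|\nabla f(x_k)-\lambda_k\|\ge T/2$. No inner stopping test with a smaller gradient tolerance can interrupt it, so the lower bound applies to the complete algorithm.

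Part (ii) of Theorem 5.6 shows that the effect needs no fine tuning of the starting point. Taking $n=2$ and integers $a$ and $K$ gives at least $a^{2/5}/C$ iterations for every memory size, on data of bit length $O(\log a)$.

The lower bound uses a common primal and dual step length, a fraction $\theta\ge0.99$, and a degenerate bound. The constants are not optimized, and we report no numerical experiments. We do not know whether a similar bound holds with separate step lengths, as used in [17]. Projected searches such as [18] do not let one variable shorten the whole step, so they are a natural candidate remedy.

## A Two computations

**Proof of Lemma 5.2.** Write $\rho$ and $\rho'$ for the values at the odd and even points. Part (i) follows by substitution in (5.6), using $\delta\le0.01$, $\rho,\rho'\le1$, $\rho W\ge1$ and $\rho'U'\ge0.14$. It implies that $\mathcal B$ is mapped into itself.

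On $\mathcal B$, the following bounds are obtained in order by the chain rule. Gradients are taken with respect to $(U,W)$.

| Quantity | Range | Bound on the $\ell_1$ norm of the gradient |
|---|---|---|
| $\rho$ | $\le0.55$ | $1/(U+W)\le0.53$ |
| $U'$ | $[1.5,\,2.6]$ | $2.01\,\big(2(0.55+0.06\cdot0.53)+1/0.9+1.06/0.81\big)<8$ |
| $W'$ | $\le0.03$ | $0.0201\,(0.55+2.3\cdot0.53)<0.04$ |
| $\rho'$ | $\le0.62$ | $0.46\cdot8+0.25\cdot0.04<4$ |
| $U''$ | $\le0.06$ | $0.0201\,(0.62\cdot8+2.6\cdot4)<0.6$ |
| $W''$ | $[1.9,\,2.3]$ | $4.02\,(0.62\cdot0.04+0.03\cdot4)<0.6$ |

This proves the contraction property.

At $Z(q)$ we have $1+U=(q-\theta)/((q-1)\theta)$ and $U+W=q(1+U)$, so $q\rho=1$. The odd map gives $U'=q/((q-1)\theta)$ and $W'=q\delta/\theta$. Then $U'+W'=q(U'-1)$, so $q\rho'=1$, and the even map returns to $Z(q)$. □

**Proof of Lemma 5.3.** Use the scaled variables $u/K$, $Kw$, $d^u/K$ and $Kd^w$, keeping the same letters. The first iterations depend continuously on $(1/K,\,K/T,\,1/a)$, so it suffices to examine the limit in which these three parameters vanish.

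In that limit $\nu_k=1$, by the formula in the proof of Lemma 5.1. Also $p_k=t_k$, $t_{k+1}=(1-\alpha_k)t_k$, and

$$d_k^u=-2(1-\alpha_{k-1})d_{k-1}^u-3u_k,\qquad d_k^w=\frac{1-u_kw_k-w_kd_k^u}{u_k},$$

with $d_{-1}^u=0$ and $u_0=w_0=t_0=1$. The first three steps are as follows.

| $k$ | $d_k^u$ | $d_k^w$ | $\alpha_k$ | $u_{k+1}$ | $w_{k+1}$ |
|---|---|---|---|---|---|
| 0 | $-3$ | $3$ | $\theta/3$ | $\delta$ | $1+\theta$ |
| 1 | $4-\delta$ | $-(3+4\theta)/\delta$ | $\frac{\delta\theta(1+\theta)}{3+4\theta}$ | $\delta+\alpha_1(4-\delta)$ | $\delta(1+\theta)$ |
| 2 | $-(8+u_2)$ | $(1+8w_2)/u_2$ | $\frac{\theta u_2}{8+u_2}$ | $\delta u_2$ | $w_2+\frac{\theta(1+8w_2)}{8+u_2}$ |

Here $2\delta\le u_2\le2.15\delta$, and $\alpha_1,\alpha_2\in[0.2\delta,0.3\delta]$. Next, $F_3/K$ tends to $d_3^u=16-u_3$, and $0.123\le w_3\le0.165$. Consequently $W_3$ has a limit in $[1.96,2.65]$, $U_3/K^2$ has a positive limit, and

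$$\frac{U_3}{F_3^2}\ \to\ \frac{u_3}{(1-u_3w_3)(16-u_3)}<1.4\cdot10^{-5}.$$

Moreover $t_3\in[0.662,0.67]$, and the limits of $|\varepsilon_k|T/K$ lie in $[3,25]$ for $k\le3$. For $i<n$, the first step has $b_i=-\frac13$ and $b_i'=\frac13$, so $X_1\Lambda_1=1-\theta^2/81$. The next two steps change $\log(X\Lambda)$ by less than $0.02$. All the required inequalities hold with room to spare, and hence persist for small $\gamma$ and large $K_0$ and $a_0$. □

## References

[1] P. Armand and P. Ségalat. A limited memory algorithm for inequality constrained minimization. Report, LACO, Université de Limoges, October 2003.

[2] P. Armand, J. C. Gilbert and S. Jan-Jégou. A feasible BFGS interior point algorithm for solving convex minimization problems. *SIAM J. Optim.*, 11:199–222, 2000.

[3] R. H. Byrd, J. Nocedal and R. B. Schnabel. Representations of quasi-Newton matrices and their use in limited memory methods. *Math. Program.*, 63:129–156, 1994.

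[4] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

[6] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[7] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88(3), 2000.

[8] H. Y. Benson, D. F. Shanno and R. J. Vanderbei. Interior-point methods for nonconvex nonlinear programming: jamming and numerical testing. *Math. Program.*, 99:35–48, 2004.

[9] M. Heinkenschloss, M. Ulbrich and S. Ulbrich. Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption. *Math. Program.*, 86:615–635, 1999.

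[10] J. Gondzio and F. N. C. Sobral. Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming. arXiv:2208.08771, 2022.

[11] A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.

[12] F. Hamad and O. Hinder. An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318, 2026.

[13] D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Math. Program.*, 45:503–528, 1989.

[14] M. J. D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? *Math. Program.*, 34:34–47, 1986.

[15] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial. Primal-dual algorithms for linear programming based on the logarithmic barrier method. *J. Optim. Theory Appl.*, 83:1–26, 1994.

[16] C. G. Broyden. The convergence of a class of double-rank minimization algorithms, parts 1 and 2. *J. Inst. Math. Appl.*, 6, 1970.

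[17] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math. Program.*, 106:25–57, 2006.

[18] P. E. Gill and M. Zhang. A projected-search interior method for nonlinear optimization. Optimization Online, 2022.
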